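\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\h}{\widehat}
\newcommand{\tp}{^{\top}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\sD}{\mathscr D}
\newcommand{\sU}{\mathscr U}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Time-Consistent Solutions of Mean-Field\\
Linear-Quadratic Control Problems\\ --- A Short Proof of Yong's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
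\maketitle

\begin{abstract}
A short, self-contained proof is given of Yong's theorem on closed-loop
equilibria of linear-quadratic control problems for mean-field stochastic
differential equations. The hypotheses are the original ones: the data are
deterministic and continuous, and the weights satisfy the standard positivity
conditions and are nondecreasing in the initial time. The equilibrium Riccati
system is then uniquely solvable, and it describes the limit of the
multi-person differential games. The proof has two steps. The value of each
player dominates the control energy, which bounds the games independently of the
partition. Bounded games solve the limit equation up to a small error, so
Gronwall's inequality gives existence, uniqueness and convergence, with a rate.
\end{abstract}

\section{Introduction.}

Throughout, $W$ is a one-dimensional standard Brownian motion, $\{\cF_t\}$ is its
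augmented natural filtration, and $\E_t=\E[\,\cdot\,|\cF_t]$. Fix $T>0$. We write
$\sD$ for the set of pairs $(t,x)$ with $t\in[0,T]$ and
$x\in L^2(\cF_t;\R^n)$, and $\sU[a,b]$ for the square-integrable, progressively
measurable $\R^m$-valued processes on $[a,b]$. The state obeys the mean-field
stochastic differential equation (MF-SDE)
\begin{equation}\label{state}
\left\{\begin{aligned}
dX&=\big(AX+\bar A\,\E_tX+Bu+\bar B\,\E_tu\big)ds
   +\big(CX+\bar C\,\E_tX+Du+\bar D\,\E_tu\big)dW(s),\\
X(t)&=x,
\end{aligned}\right.
\end{equation}
whose coefficients are deterministic functions of $s$. At time $t$, a pair of
processes $(X,u)$, which need not solve \eqref{state}, is assigned the cost
\begin{equation}\label{cost}
\begin{aligned}
J(t;X,u)=\E_t\Big\{\int_t^T\Big[&\la Q(s,t)X,X\ra+\la\bar Q(s,t)\E_tX,\E_tX\ra\\
&+\la R(s,t)u,u\ra+\la\bar R(s,t)\E_tu,\E_tu\ra\Big]ds\\
&+\la G(t)X(T),X(T)\ra+\la\bar G(t)\E_tX(T),\E_tX(T)\ra\Big\}.
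\end{aligned}
\end{equation}

\noindent{\bf Problem (MF-LQ).} Given $(t,x)\in\sD$, minimize \eqref{cost} over
$u\in\sU[t,T]$ subject to \eqref{state}.

\medskip

Both the weights and the conditional expectations change with $t$, so a control
chosen optimally now may cease to be optimal later. Following the ideas of
Strotz \cite{S} and Pollak \cite{P}, Yong \cite{Y} gives each interval of a
partition of $[0,T]$ to a separate player. His main result, Theorem 4.5 of the
arXiv version, assumes the continuity, positivity and monotonicity conditions
(H1)--(H3) recalled in Section 3. It states that a nonlocal Riccati system has a
unique solution, and that this solution describes the limit of the games as the
mesh tends to zero. The proof uses three families of Lyapunov equations (one with
jumps), auxiliary Riccati systems for comparison, estimates of the jumps, and a
variant of the Arzel\`a--Ascoli theorem.

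Several later papers are close to this result. Cai, Chen, Peng and Wei
\cite{CCPW} solve a deterministic equilibrium Riccati equation by a fixed point
and continuation argument. Ma and H.~Wang \cite{MW} give a direct proof of
solvability in the stochastic case without mean-field terms, through an a priori
bound for smooth weights, local Picard iteration, continuation and
mollification. They do not treat the limit of the games. T.~Wang \cite{W} avoids
that limit by a variational definition of equilibrium, which in general leads to
a different system. H.~Wang and Yong \cite{WY} apply the game method, with four
Lyapunov equations, to a model that also contains unconditional expectations. In
their model the weights do not depend on $t$, and $\bar B,\bar D,\bar R$ vanish.
They obtain a bound uniform in the partition without a condition labelled (H4) in
the journal version of \cite{Y}. We have not compared the proof of that bound
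with ours, and claim no priority for the bound in their setting.

Our aim is to prove the whole theorem under (H1)--(H3) alone, including the
convergence of the games, by a shorter route. Two observations are used.

First, the cost that a player inherits from her successors is described by two
matrices. One acts on the conditional mean of the state she hands over, and
monotonicity bounds it by the next player's value. The other acts on the
fluctuation of that state. It is not the value of a minimization problem, and
bounding it is the main difficulty. However, the next player's value dominates
the control energy, and this energy dominates the state, whatever the feedback
gains are. So the second matrix is at most a constant times one plus that value.
It enters the present player's value multiplied by the length of her interval,
and a linear recursion results.

Second, once the gains are bounded, the fluctuation of the state within each
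interval is small. The gain of the game is then an approximate fixed point of a
locally Lipschitz map of Volterra type, whose exact fixed points correspond to
the solutions of the Riccati system. One stability estimate finishes the proof.
We need no Lyapunov equations with jumps, no comparison systems, no compactness
and no smoothing of the data.

The game and its backward solution are due to Yong \cite{Y12,Y}, and the
completion of squares in Proposition \ref{one} comes from \cite{Y13}. Bounding
the value by monotonicity, after discarding the quadratic term of the Riccati
equation, is an idea found in \cite{Y,CCPW,MW}. Without mean-field terms, the map
$\cT$ of Section 6 is the one iterated in \cite{MW}. The fact that changing the
evaluation time leaves the trajectories unchanged is also central to the work of
L\"u, Ma and H.~Wang \cite{LMW} on equilibrium HJB equations. Our last step is
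the classical consistency and stability argument for Euler polygons.

Section 2 fixes notation and recalls two textbook facts. Section 3 solves the
problem on one interval, and Section 4 states the theorem. The games are
constructed and bounded in Section 5, and the proof is completed in Section 6.

\section{Preliminaries.}

We write $\mathbb S^n$ for the symmetric $n\times n$ matrices. Matrices carry the
operator norm, so $0\le M\le N$ implies $|M|\le|N|$. The norm of a pair is the sum
of the norms, and $\|\cdot\|$ is the supremum norm on $[0,T]$. The letter $K$
denotes constants that depend only on the data, and in particular not on a
partition. Constants $K_L$ may also depend on a number $L$. The time $s$ is often
omitted. We put $\h A=A+\bar A$, define $\h B,\h C,\h D,\h Q,\h R,\h G$ in the
same way, and write
\[
\h A_\theta=\h A-\h B\theta,\qquad \h C_\theta=\h C-\h D\theta .
\]

The following two facts are standard consequences of It\^o's formula and
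Gronwall's inequality; see \cite{YZ}.

\medskip
\noindent{\it Moment estimate.} Let $dX=b\,ds+\sigma\,dW$ on $[a,T]$, with $X(a)$,
$b$, $\sigma$ square-integrable. If
$\E(|b(s)|^2+|\sigma(s)|^2)\le L\,\E|X(s)|^2+f(s)$ with $f\ge0$, then
\begin{equation}\label{moment}
\sup_{a\le s\le T}\E|X(s)|^2\le K_L\Big(\E|X(a)|^2+\int_a^Tf(s)\,ds\Big).
\end{equation}

\noindent{\it Lyapunov formula.} Let $\mathcal A,\mathcal C,\mathcal Q$ be bounded
and deterministic, and let
$d\Phi=\mathcal A\Phi\,ds+\mathcal C\Phi\,dW$, $\Phi(a)=I$. If
$\dot\Pi+\Pi\mathcal A+\mathcal A\tp\Pi+\mathcal C\tp\Pi\mathcal C+\mathcal Q=0$
on $[a,b]$, then
\begin{equation}\label{lyap}
\Pi(a)=\E\Big[\int_a^b\Phi\tp\mathcal Q\Phi\,ds+\Phi(b)\tp\Pi(b)\Phi(b)\Big].
\end{equation}
In particular, $\mathcal Q\ge0$ and $\Pi(b)\ge0$ imply $\Pi\ge0$.

\medskip

For symmetric matrices $M,\h M$ and a square-integrable random vector $\xi$, let
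\begin{equation}\label{q}
\begin{aligned}
q_t(M,\h M;\xi)&=\E_t\la M\xi,\xi\ra+\la(\h M-M)\E_t\xi,\E_t\xi\ra\\
&=\E_t\la M(\xi-\E_t\xi),\xi-\E_t\xi\ra+\la\h M\E_t\xi,\E_t\xi\ra .
\end{aligned}
\end{equation}
Then $J(t;X,u)=\int_t^T\ell_t\,ds+q_t(G(t),\h G(t);X(T))$, where
\[
\ell_t(s)=q_t\big(Q(s,t),\h Q(s,t);X(s)\big)+q_t\big(R(s,t),\h R(s,t);u(s)\big).
\]

\section{The Linear-Quadratic Problem for MF-SDEs on One Interval.}

The hypotheses are those of \cite{Y}.

\medskip
\noindent{\bf(H1)} The functions $A,\bar A,C,\bar C:[0,T]\to\R^{n\times n}$ and
$B,\bar B,D,\bar D:[0,T]\to\R^{n\times m}$ are continuous.

\smallskip
\noindent{\bf(H2)} The functions $Q,\bar Q:[0,T]^2\to\mathbb S^n$,
$R,\bar R:[0,T]^2\to\mathbb S^m$ and $G,\bar G:[0,T]\to\mathbb S^n$ are
continuous. There is a $\delta>0$ such that, for $0\le t\le s\le T$,
\[
Q(s,t),\ \h Q(s,t),\ G(t),\ \h G(t)\ge0,\qquad R(s,t),\ \h R(s,t)\ge\delta I .
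\]
{\bf(H3)} For each $s$, the matrices $Q(s,t),\h Q(s,t),R(s,t),\h R(s,t)$ are
nondecreasing in $t\in[0,s]$. The matrices $G(t),\h G(t)$ are nondecreasing in
$t\in[0,T]$.

\medskip

Let $\omega$ be a nondecreasing modulus of continuity in $t$, uniform in $s$, for
the six weights in (H3). For $t\le s$ and $P,\h P\ge0$, define
\begin{align*}
F(s,t,P)&=\big[R(s,t)+D\tp PD\big]^{-1}\big(B\tp P+D\tp PC\big),\\
\h F(s,t,P,\h P)&=\big[\h R(s,t)+\h D\tp P\h D\big]^{-1}
   \big(\h B\tp\h P+\h D\tp P\h C\big).
\end{align*}
These maps are continuous, and the inverses have norm at most $1/\delta$. Hence,
on the set $|P|+|\h P|\le L$, both maps are bounded, are Lipschitz in $(P,\h P)$,
and have modulus $K_L\omega$ in $t$.

Consider \eqref{state} with initial time $a$, and put $X^\circ=X-\E_aX$ and
$u^\circ=u-\E_au$. The equation is equivalent to
\begin{equation}\label{split}
\begin{aligned}
d(\E_aX)&=(\h A\,\E_aX+\h B\,\E_au)\,ds,\\
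dX^\circ&=(AX^\circ+Bu^\circ)\,ds
 +(CX^\circ+Du^\circ+\h C\,\E_aX+\h D\,\E_au)\,dW .
\end{aligned}
\end{equation}
Solving these in order shows that \eqref{state} is well posed. The same holds
under a feedback $u^\circ=-\kappa X^\circ$, $\E_au=-\h\kappa\,\E_aX$ with bounded
deterministic gains.

\begin{proposition}\label{one}
Let {\rm(H1)--(H2)} hold, let $0\le a<b\le T$, and let $M,\h M\ge0$. The system
\begin{equation}\label{ric}
\left\{\begin{aligned}
&\dot P+PA+A\tp P+C\tp PC+Q(s,a)=\kappa\tp\Sigma\kappa,&&P(b)=M,\\
&\dot{\h P}+\h P\h A+\h A\tp\h P+\h C\tp P\h C+\h Q(s,a)
   =\h\kappa\tp\h\Sigma\h\kappa,&&\h P(b)=\h M,
\end{aligned}\right.
\end{equation}
in which
\[
\kappa=F(s,a,P),\quad\h\kappa=\h F(s,a,P,\h P),\quad
\Sigma=R(s,a)+D\tp PD,\quad\h\Sigma=\h R(s,a)+\h D\tp P\h D,
\]
has a solution $P,\h P\ge0$ on $[a,b]$. With $\lambda=1+|M|+|\h M|$, it satisfies
\begin{equation}\label{step}
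|P(s)|+|\h P(s)|\le K\lambda,\qquad |\h P(a)|\le|\h M|+K(b-a)\lambda .
\end{equation}
For the state equation \eqref{state} started at $(a,\xi)\in\sD$, the functional
\begin{equation}\label{local}
\int_a^b\ell_a\,ds+q_a(M,\h M;X(b)),\qquad u\in\sU[a,b],
\end{equation}
has minimum $\la\h P(a)\xi,\xi\ra$. The unique minimizer is the feedback
$u=-\kappa X^\circ-\h\kappa\,\E_aX$.
\end{proposition}

\begin{proof}
Solve \eqref{ric} backward from $b$ on a maximal interval where
$\Sigma,\h\Sigma>0$. On this interval the equations can be rearranged as
\begin{align*}
&\dot P+P(A-B\kappa)+(A-B\kappa)\tp P+(C-D\kappa)\tp P(C-D\kappa)
   +Q+\kappa\tp R\kappa=0,\\
&\dot{\h P}+\h P\h A_{\h\kappa}+\h A_{\h\kappa}\tp\h P
   +\h C_{\h\kappa}\tp P\h C_{\h\kappa}+\h Q+\h\kappa\tp\h R\h\kappa=0 .
\end{align*}
So \eqref{lyap} gives first $P\ge0$ and then $\h P\ge0$. In particular
$\Sigma,\h\Sigma\ge\delta I$. Integrating \eqref{ric} and discarding its
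nonnegative right-hand sides gives
\[
|P(s)|\le|M|+K\int_s^b(1+|P|)\,dr,\qquad
|\h P(s)|\le|\h M|+K\int_s^b(1+|P|+|\h P|)\,dr .
\]
Gronwall's inequality yields the first bound in \eqref{step}, so the solution
reaches $a$. Inserting this bound in the last integral yields the second.

Now apply It\^o's formula to
$\la PX^\circ,X^\circ\ra+\la\h P\,\E_aX,\E_aX\ra$, using \eqref{split}. Products
of $X^\circ$ or $u^\circ$ with $\cF_a$-measurable terms vanish under $\E_a$. By
\eqref{ric}, the functional \eqref{local} equals
\[
\la\h P(a)\xi,\xi\ra+\E_a\int_a^b\Big(
\big|\Sigma^{1/2}(u^\circ+\kappa X^\circ)\big|^2
+\big|\h\Sigma^{1/2}(\E_au+\h\kappa\,\E_aX)\big|^2\Big)ds .
\]
The integral vanishes exactly for the stated feedback.
\end{proof}

Next we describe the cost of a pair that depends linearly on its initial state.
A \emph{flow from $a$} is a pair $Z=(\Phi,\Psi)$ of adapted processes on $[a,T]$,
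with values in $\R^{n\times n}\times\R^{m\times n}$ and bounded second moments,
which is independent of $\cF_a$. For $t\le a$, put
\[
\cI(t;Z)=\int_a^T\big[\Phi\tp Q(s,t)\Phi+\Psi\tp R(s,t)\Psi\big]ds
+\Phi(T)\tp G(t)\Phi(T).
\]
Define $\bar\cI$ and $\h\cI$ likewise, with barred and hatted weights. The
\emph{cost matrices} of $Z$ are
\begin{equation}\label{M}
M(t)=\E\,\cI(t;Z),\qquad
\h M(t)=M(t)+\bar\cI(t;\E Z)=\E\,\cI(t;Z-\E Z)+\h\cI(t;\E Z).
\end{equation}

\begin{lemma}\label{flow}
Let {\rm(H2)} hold, let $Z$ be a flow from $a$, and let $t\le a$.

{\rm(i)} If $(a,\xi)\in\sD$ and $(X,u)=(\Phi\xi,\Psi\xi)$, then
\[
\int_a^T\ell_t\,ds+q_t(G(t),\h G(t);X(T))=q_t(M(t),\h M(t);\xi).
\]
In particular, $J(a;X,u)=\la\h M(a)\xi,\xi\ra$.

{\rm(ii)} $M(t)\ge0$ and $\h M(t)\ge\delta\,\E\int_a^T\Psi\tp\Psi\,ds$.

{\rm(iii)} If {\rm(H3)} holds as well, then $\h M(t)\le\h M(a)$.
\end{lemma}

\begin{proof}
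By independence, $\E_tX=(\E\Phi)\E_t\xi$ and
$\E_a\la QX,X\ra=\la\E[\Phi\tp Q\Phi]\xi,\xi\ra$. The other terms behave in the
same way, so (i) follows from the first line of \eqref{q}. Clearly $M(t)\ge0$.
The remaining claims are read off from the last expression in \eqref{M}.
\end{proof}

\section{Time-Consistent Equilibrium Solutions.}

Let $\Delta=\{0=t_0<\dots<t_N=T\}$ be a partition with mesh $\|\Delta\|$. Put
$I_k=[t_k,t_{k+1})$, with $T$ added to the last interval, and let $\rho(s)=t_k$
for $s\in I_k$. The \emph{$\Delta$-system} is equation \eqref{state} with $\E_t$
replaced by $\E_{\rho(s)}$. A \emph{strategy} is a pair of bounded Borel maps
$\Theta^\Delta,\h\Theta^\Delta:[0,T]\to\R^{m\times n}$. It prescribes the feedback
\begin{equation}\label{fb}
u=-\Theta^\Delta\big(X-\E_{\rho(s)}X\big)-\h\Theta^\Delta\,\E_{\rho(s)}X .
\end{equation}
The following notions are those of \cite[Definition 4.4]{Y}.

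\begin{definition}
(i) Given a strategy and $x\in\R^n$, let $(X^\Delta,u^\Delta)$ solve the
$\Delta$-system under \eqref{fb}, with $X^\Delta(0)=x$. The strategy is a
\emph{$\Delta$-equilibrium} if, for all $x$ and $k$,
\[
J(t_k;X^\Delta,u^\Delta)\le J(t_k;X,u)\quad\text{a.s.}
\]
whenever $(X,u)$ solves the $\Delta$-system from $X(t_k)=X^\Delta(t_k)$, with an
arbitrary control in $\sU[t_k,t_{k+1}]$ on $I_k$ and the feedback \eqref{fb}
afterwards.

(ii) A continuous pair $(\Theta,\h\Theta)$ is a \emph{closed-loop equilibrium
strategy} if it is the uniform limit of $\Delta$-equilibria as $\|\Delta\|\to0$.
The \emph{equilibrium state and control} from $(t,x)\in\sD$ are then given by
\begin{equation}\label{star}
dX^*=\h A_{\h\Theta}X^*ds+\h C_{\h\Theta}X^*dW,\qquad X^*(t)=x,\qquad
u^*=-\h\Theta X^*,
\end{equation}
and the \emph{equilibrium value function} is $\h V(t,x)=J(t;X^*,u^*)$.
\end{definition}

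The equilibrium Riccati system consists of the equations
\begin{equation}\label{ere}
\left\{\begin{aligned}
&\Gamma_s+\Gamma\h A_{\h\Theta}+\h A_{\h\Theta}\tp\Gamma
 +\h C_{\h\Theta}\tp\Gamma\h C_{\h\Theta}+Q(s,t)+\h\Theta\tp R(s,t)\h\Theta=0,
 &&\Gamma(T,t)=G(t),\\
&\h\Gamma_s+\h\Gamma\h A_{\h\Theta}+\h A_{\h\Theta}\tp\h\Gamma
 +\h C_{\h\Theta}\tp\Gamma\h C_{\h\Theta}+\h Q(s,t)
 +\h\Theta\tp\h R(s,t)\h\Theta=0,
 &&\h\Gamma(T,t)=\h G(t),
\end{aligned}\right.
\end{equation}
for $\Gamma(s,t)$ and $\h\Gamma(s,t)$ on $0\le t\le s\le T$, coupled through
\begin{equation}\label{gain}
\h\Theta(s)=\big[\h R(s,s)+\h D\tp\Gamma(s,s)\h D\big]^{-1}
\big[\h B\tp\h\Gamma(s,s)+\h D\tp\Gamma(s,s)\h C\big].
\end{equation}
A solution is a continuous $\mathbb S^n$-valued pair, differentiable in $s$, for
which the inverse in \eqref{gain} exists and \eqref{ere} holds. We can now state
Yong's theorem, with a rate of convergence added.

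\begin{theorem}\label{main}
Let {\rm(H1)--(H3)} hold.

{\rm(i)} The system \eqref{ere}--\eqref{gain} has a unique solution, and
$\Gamma,\h\Gamma\ge0$.

{\rm(ii)} Put $\Theta(s)=F(s,s,\Gamma(s,s))$. Every partition $\Delta$ has a
$\Delta$-equilibrium such that
\[
\|\Theta^\Delta-\Theta\|+\|\h\Theta^\Delta-\h\Theta\|\le K\eps_\Delta,\qquad
\eps_\Delta:=\|\Delta\|^{1/2}+\omega(\|\Delta\|).
\]
Thus $(\Theta,\h\Theta)$ is a closed-loop equilibrium strategy, and the
equilibrium state and control are given by \eqref{star} with the gain
\eqref{gain}.

{\rm(iii)} The equilibrium value function is
$\h V(t,x)=\la\h\Gamma(t,t)x,x\ra$ for all $(t,x)\in\sD$.
\end{theorem}

We have corrected two misprints in the arXiv text of \cite{Y}. There the last
term of the first equation in \eqref{ere} has no hats, although the theorem
defines only $\h\Theta$. The hats are present in the special cases that follow it
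and in the equation for $\Gamma_k$ from which it is derived. Also, one sign in the
varied control of Definition 4.4 disagrees with the feedback \eqref{fb} used in
the rest of that paper.

\section{Multi-Person Differential Games.}

Fix $\Delta$, and suppose that bounded gains have been chosen on $[t_k,T]$. On
each $I_j$ with $j\ge k$, insert \eqref{fb} into \eqref{split}. The first equation
shows that $\E_{t_j}X(s)$ is a deterministic matrix times $X(t_j)$. The second
then shows that $X(s)$ and $u(s)$ are square-integrable random matrices times
$X(t_j)$, and that these matrices depend only on the increments of $W$ over
$[t_j,s]$. By composition, the closed-loop pair from $(t_k,\xi)\in\sD$ is
$(\Phi_k\xi,\Psi_k\xi)$ for a flow $Z_k=(\Phi_k,\Psi_k)$ from $t_k$. We denote its
cost matrices by $M_k(t),\h M_k(t)$. For $k=N$ there is nothing to choose:
$\Phi_N(T)=I$, $M_N=G$ and $\h M_N=\h G$.

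We construct the gains backward. Suppose they are known on $[t_{k+1},T]$. Let
Player $k$ start from any $\xi\in L^2(\cF_{t_k};\R^n)$ and use any control on
$I_k$, after which \eqref{fb} takes over. By Lemma \ref{flow}(i), her cost
$J(t_k;X,u)$ is the functional \eqref{local} with
\begin{equation}\label{data}
a=t_k,\qquad b=t_{k+1},\qquad M=M_{k+1}(t_k),\qquad\h M=\h M_{k+1}(t_k).
\end{equation}
Both matrices are nonnegative by Lemma \ref{flow}(ii). Let $(P_k,\h P_k)$ be the
corresponding solution in Proposition \ref{one}, and set
\begin{equation}\label{dgain}
\Theta^\Delta(s)=F(s,t_k,P_k(s)),\qquad
\h\Theta^\Delta(s)=\h F(s,t_k,P_k(s),\h P_k(s)),\qquad s\in I_k .
\end{equation}
This feedback is optimal for Player $k$ from every $\xi$. The resulting strategy
is therefore a $\Delta$-equilibrium. Computing her minimal cost by both
Proposition \ref{one} and Lemma \ref{flow}(i), we also get
\begin{equation}\label{value}
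\h M_k(t_k)=\h P_k(t_k).
\end{equation}

The next estimate is the key step.

\begin{proposition}\label{bound}
Let {\rm(H1)--(H3)} hold. Then $P_k,\h P_k$, their derivatives, and the gains
$\Theta^\Delta,\h\Theta^\Delta$ are bounded uniformly in $k$ and $\Delta$.
\end{proposition}

\begin{proof}
Put $v_k=1+|\h M_k(t_k)|$. Let $x$ be a unit vector and
$(X,u)=(\Phi_kx,\Psi_kx)$. Lemma \ref{flow}(ii) gives
$\E\int_{t_k}^T|u|^2ds\le v_k/\delta$. Regard $u$ as a given control in the
$\Delta$-system. Conditional expectations are contractions in $L^2$, so the drift
and diffusion have second moments at most $K(\E|X|^2+\E|u|^2)$. This $K$ does not
depend on the gains. Hence \eqref{moment} yields
\begin{equation}\label{energy}
\sup_{t_k\le s\le T}\E|X(s)|^2+\E\int_{t_k}^T|u|^2ds\le Kv_k .
\end{equation}
Since the weights are bounded, it follows from \eqref{M} that
\begin{equation}\label{Mbound}
|M_k(t)|+|\h M_k(t)|\le Kv_k,\qquad t\le t_k .
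\end{equation}
On the other hand, Lemma \ref{flow}(iii) gives
\begin{equation}\label{mono}
1+|\h M_{k+1}(t_k)|\le v_{k+1}.
\end{equation}
Apply the second inequality of \eqref{step} to the data \eqref{data}. By
\eqref{value}, \eqref{Mbound} and \eqref{mono},
\[
v_k=1+|\h P_k(t_k)|\le\big[1+K(t_{k+1}-t_k)\big]v_{k+1}.
\]
Thus $v_k\le e^{KT}(1+|\h G(T)|)$ for all $k$. Now \eqref{Mbound} and the first
inequality of \eqref{step} bound $P_k$ and $\h P_k$. Then \eqref{dgain} bounds the
gains, and \eqref{ric} bounds the derivatives.
\end{proof}

\section{Convergence.}

For a bounded Borel map $\theta:[0,T]\to\R^{m\times n}$, let
$\Lambda^\theta=(\Gamma^\theta,\h\Gamma^\theta)$ solve \eqref{ere} with $\theta$
in place of $\h\Theta$. For each $t$, this is a linear ordinary differential
equation in $s$. Let $\Phi^\theta_a$ solve
$d\Phi=\h A_\theta\Phi\,ds+\h C_\theta\Phi\,dW$, $\Phi(a)=I$, and define
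\[
(\cT\theta)(s)=\h F\big(s,s,\Lambda^\theta(s,s)\big).
\]

\begin{lemma}\label{stab}
Let {\rm(H1)--(H2)} hold, and let $\|\theta\|,\|\eta\|\le L$.

{\rm(i)} For $t\le a$, the matrices $\Gamma^\theta(a,t),\h\Gamma^\theta(a,t)$ are
the cost matrices of the flow $(\Phi^\theta_a,-\theta\Phi^\theta_a)$. In
particular they are nonnegative, and $\cT\theta$ is well defined.

{\rm(ii)} We have $|\Lambda^\theta|\le K_L$ and
\begin{align}
|\Lambda^\theta(s,t)-\Lambda^\theta(s',t')|
&\le K_L\big(|s-s'|+\omega(|t-t'|)\big),\label{cont}\\
|\Lambda^\theta(s,t)-\Lambda^\eta(s,t)|+|(\cT\theta)(s)-(\cT\eta)(s)|
&\le K_L\int_s^T|\theta-\eta|\,dr,\label{lip}\\
\|\theta-\eta\|&\le K_L\big(\|\theta-\cT\theta\|+\|\eta-\cT\eta\|\big).
\label{st}
\end{align}
\end{lemma}

\begin{proof}
For $\Gamma^\theta$, claim (i) is \eqref{lyap}. The difference
$\h\Gamma^\theta-\Gamma^\theta$ solves a Lyapunov equation with
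$\mathcal A=\h A_\theta$, $\mathcal C=0$,
$\mathcal Q=\bar Q+\theta\tp\bar R\theta$ and terminal value $\bar G(t)$. Its
fundamental matrix is $\E\Phi^\theta_a$, so \eqref{lyap} identifies this
difference with the term $\bar\cI$ in \eqref{M}.

Gronwall's inequality bounds $\Lambda^\theta$, and the equation then bounds
$\Lambda^\theta_s$. Subtract the equations for two values of $t$, or for the two
gains $\theta$ and $\eta$, and use Gronwall's inequality again. This gives
\eqref{cont} and, since $\h F$ is Lipschitz on bounded sets, \eqref{lip}. Finally,
\[
|\theta(s)-\eta(s)|\le\|\theta-\cT\theta\|+\|\eta-\cT\eta\|
+K_L\int_s^T|\theta-\eta|\,dr ,
\]
which implies \eqref{st}.
\end{proof}

We next show that the gain of the game is almost a fixed point of $\cT$.

\begin{proposition}\label{cons}
Let {\rm(H1)--(H3)} hold, and let $\theta=\h\Theta^\Delta$ be given by
\eqref{dgain}. Then
\begin{equation}\label{close}
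\big|(P_k(s),\h P_k(s))-\Lambda^\theta(s,s)\big|\le K\eps_\Delta
\quad(s\in I_k),\qquad\quad \|\theta-\cT\theta\|\le K\eps_\Delta .
\end{equation}
\end{proposition}

\begin{proof}
Fix $j<N$ and a unit vector $x$. Put $(X,u)=(\Phi_jx,\Psi_jx)$,
$Y=\Phi^\theta_{t_j}x$ and $X^\circ=X-\E_{\rho(s)}X$. The closed-loop system can
be written as
\[
dX=(\h A_\theta X+\alpha X^\circ)\,ds+(\h C_\theta X+\beta X^\circ)\,dW,\qquad
u=-\theta X+(\theta-\Theta^\Delta)X^\circ,
\]
where $\alpha=A-B\Theta^\Delta-\h A_\theta$ and
$\beta=C-D\Theta^\Delta-\h C_\theta$. All coefficients are uniformly bounded by
Proposition \ref{bound}. So \eqref{moment} gives $\E|X|^2+\E|Y|^2\le K$, and
therefore
\[
\E|X^\circ(s)|^2\le\E|X(s)-X(\rho(s))|^2\le K\|\Delta\| .
\]
Applying \eqref{moment} to $X-Y$, we obtain
$\E|X(s)-Y(s)|^2+\E|u(s)+\theta(s)Y(s)|^2\le K\|\Delta\|$. By \eqref{M}, Lemma
\ref{stab}(i) and the Cauchy--Schwarz inequality,
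\[
\big|(M_j(t),\h M_j(t))-\Lambda^\theta(t_j,t)\big|\le K\|\Delta\|^{1/2},
\qquad t\le t_j .
\]
For $j=N$ the left-hand side is zero. Take $j=k+1$ and $t=t_k$, and recall
\eqref{data}. We get
\[
\big|(P_k(t_{k+1}),\h P_k(t_{k+1}))-\Lambda^\theta(t_{k+1},t_k)\big|
\le K\|\Delta\|^{1/2}.
\]
The bound on $\dot P_k,\dot{\h P}_k$ and \eqref{cont} now give the first estimate
in \eqref{close}. The second follows from the first by \eqref{dgain} and the
regularity of $\h F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{bound}, \eqref{st} and \eqref{close}, any two partitions
satisfy
\[
\|\h\Theta^\Delta-\h\Theta^{\Delta'}\|\le K(\eps_\Delta+\eps_{\Delta'}).
\]
So $\h\Theta^\Delta$ converges uniformly, as $\|\Delta\|\to0$, to a bounded map
$\h\Theta$, and $\|\h\Theta^\Delta-\h\Theta\|\le K\eps_\Delta$. By \eqref{lip} and
\eqref{close}, $\h\Theta=\cT\h\Theta$. Hence $\h\Theta$ is continuous by
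\eqref{cont}, and $(\Gamma,\h\Gamma)=\Lambda^{\h\Theta}$ is a nonnegative solution
of \eqref{ere}--\eqref{gain}. Any other solution has a continuous gain $\eta$,
equals $\Lambda^\eta$, and satisfies $\eta=\cT\eta$. Then $\eta=\h\Theta$ by
\eqref{st}. This proves (i).

By \eqref{close} and \eqref{lip}, $|P_k(s)-\Gamma(s,s)|\le K\eps_\Delta$ on $I_k$.
So \eqref{dgain} gives $\|\Theta^\Delta-\Theta\|\le K\eps_\Delta$. Since $\Theta$
is continuous, (ii) follows.

The pair \eqref{star} equals
$(\Phi^{\h\Theta}_tx,-\h\Theta\Phi^{\h\Theta}_tx)$. Lemmas \ref{stab}(i) and
\ref{flow}(i) therefore give $J(t;X^*,u^*)=\la\h\Gamma(t,t)x,x\ra$, which is (iii).
\end{proof}

We close with two complements. Neither is needed for Theorem \ref{main}.

\begin{remark}
Under (H1)--(H3), the equilibrium state, control and value do not depend on which
$\Delta$-equilibria are used. Mark a second $\Delta$-equilibrium by primes, and
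suppose inductively that $Z'_{k+1}=Z_{k+1}$. Player $k$ then faces the same
problem under both strategies, so $S=\h M'_k(t_k)-\h M_k(t_k)\ge0$. The
equilibrium condition gives $\la SX'(t_k),X'(t_k)\ra=0$ a.s.\ for every initial
$x\in\R^n$, and hence $S\,\E\Phi'_0(t_k)=0$. The matrix $\E\Phi'_0$ is invertible,
being the fundamental matrix of $\h A-\h B\h\Theta'$. Thus $S=0$, and uniqueness in
Proposition \ref{one} gives $Z'_k=Z_k$. Finally,
$\E\Psi_0=-\h\Theta'\,\E\Phi_0=-\h\Theta^\Delta\,\E\Phi_0$ shows that
$\h\Theta'=\h\Theta^\Delta$ a.e. Every closed-loop equilibrium strategy therefore
has \eqref{gain} as its second component.
\end{remark}

\begin{remark}
Hypothesis (H3) was used only in \eqref{mono}. Keep (H1)--(H2), and assume instead
that the six weights satisfy (H3) after adding $\mu(t)I$, for some nondecreasing
$\mu:[0,T]\to\R$. Put $d_k=\mu(t_{k+1})-\mu(t_k)$. The last expression in
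\eqref{M}, together with \eqref{energy}, gives
$\h M_{k+1}(t_k)\le\h M_{k+1}(t_{k+1})+Kd_kv_{k+1}I$. The recursion becomes
\[
v_k\le\big[1+K(t_{k+1}-t_k+d_k)\big]v_{k+1},
\]
which still bounds $v_k$ uniformly. So Theorem \ref{main} remains true, with
constants that also depend on $\mu(T)-\mu(0)$. In particular, monotonicity is
unnecessary if the weights are Lipschitz in $t$, uniformly in $s$.
\end{remark}

\end{document}
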